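\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{proof}

\newcommand{\LKeq}{\ensuremath{\mathbf{LK}_=}}
\newcommand{\seq}{\rightarrow}
\newcommand{\impl}{\supset}

\title{Introducing Quantified Cuts without Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The cut-introduction theorem of Hetzl, Leitsch, Reis, Tapolczai and Weller starts
from a decomposition of the Herbrand instances of a prenex sequent without strong
quantifiers. It yields a proof, in logic with equality, with one universally
quantified cut and with quantifier complexity equal to the size of the
decomposition. We give a short proof of this theorem. Like the original, it
accepts any solution of the schematic extended Herbrand sequent, but it needs no
interpolation. We also revisit the $\Delta$-table used for finding decompositions,
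whose completeness fails in general. A single identity proves completeness for
decompositions in which every term contains every variable, provided that keys are
compared up to renaming. Among all decompositions, with no bound on the number of
variables, a smallest one is obtained by counting.
\end{abstract}

\section{Introduction}

A proof without lemmas has to repeat an argument each time the argument is used.
In first-order logic the cost of this repetition can be
non-elementary~\cite{Statman}. Since automated provers mostly deliver such proofs,
it is natural to try to recover lemmas from their output, that is, to introduce
cuts.

Hetzl, Leitsch and Weller~\cite{HLW} showed how to introduce a quantified cut by
compressing the terms of a Herbrand sequent. The method was extended to several
cuts in~\cite{HLRW}, and to equality and blocks of quantifiers by Hetzl, Leitsch,
Reis, Tapolczai and Weller~\cite{HLRTW}. It rests on three steps: (1)~decompose
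the Herbrand instances, (2)~solve the schematic sequent determined by the
decomposition, and (3)~turn a solution $A$ into a proof whose quantifier
complexity is the size of the decomposition. That (2) and (3) always succeed is
the content of Theorems~3 and~6 of~\cite{HLRTW}. We call this main result the
\emph{cut-introduction theorem}.

Its difficulty lies in step~(3), because a cut on the universal closure of $A$ may
require additional instances of the end-sequent. For this step \cite{HLRTW} refers
to~\cite[Theorem~2]{HLRW}. There the instances are sorted by the variables they
contain, Craig interpolants are added to the cut formulas, and the proof is
rebuilt in a linear form. Interpolation is what gives the exact count there, even
for one cut. The later treatment~\cite{EHLRW} instead builds the validity of the
leaves of the intended proof into its solution conditions, which asks more
of~$A$.

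In this paper we prove the cut-introduction theorem in full
(Theorem~\ref{thm:main}) with none of these devices. The extended Herbrand sequent
has one assumption $E$ that does not come from the end-sequent. We leave $E$
intact and cut on the universal closure of $\neg E$. One side of the cut is then
the hypothesis itself, and the other is the contradiction $K\land\neg K$. The idea
is that of the familiar drinker formula. The reading of $E$ as a critical formula
of the $\varepsilon$-calculus is from~\cite{HLRW}, and the interpolant computed in
Example~1 of that paper gives, up to equivalence, a special case of our cut
formula. For step~(2) we keep the short argument of~\cite{HLRTW}. The whole proof
is in Section~\ref{sec:cut} and depends only on Section~\ref{sec:prelim}.

Step~(1) is the subject of Theorem~2 of~\cite{HLRTW}, the soundness and
completeness of the $\Delta$-table. Its completeness part is false for general
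decompositions, so we cannot reprove it as stated. In Section~\ref{sec:dec} we
prove soundness, give a counterexample to completeness, and prove completeness for
decompositions in which every term contains every variable, with keys taken up to
renaming. We then construct a smallest unrestricted decomposition without a table.
We claim no priority for the incompleteness (cf.~\cite{EHLRW}) or for the
observation that long vectors of variables make compression easy
(cf.~\cite{EEH}).\footnote{Our account of the details of \cite{EEH,EHLRW} is from
memory. We have not seen the technical report to which \cite{HLRTW} refers for the
details of the $\Delta$-table.}

\section{Sequents and Their Instances}\label{sec:prelim}

We use the calculus \LKeq\ of~\cite{HLRTW}. It is Gentzen's $\mathbf{LK}$ together
with initial sequents $\seq t=t$ and rules that use a derived equation to replace
equals by equals on either side of a sequent. The \emph{quantifier complexity}
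$|\varphi|_q$ of a proof $\varphi$ counts the introductions of a $\forall$-block
on the left or of an $\exists$-block on the right.

A \emph{quasi-tautology} is a quantifier-free sequent that is valid in logic with
equality. All we need about \LKeq\ is its completeness for such sequents:
\emph{every quasi-tautology has a proof containing no quantifiers}. This is
standard. The sequent follows propositionally from finitely many instances of the
equality axioms, and these are derivable by the equality rules.

\begin{definition}
A \emph{$\Sigma_1$-sequent} has the form
\[
S:\quad \forall\bar x_1F_1,\ldots,\forall\bar x_pF_p\seq
\exists\bar x_{p+1}F_{p+1},\ldots,\exists\bar x_qF_q
\]
with all $F_i$ quantifier-free. Let $H=(H_1,\ldots,H_q)$, where $H_i$ is a finite
set of term vectors of the same length as $\bar x_i$, and $H_i=\emptyset$ if
$\bar x_i$ is empty. The sequent $S(H)$ arises from $S$ by keeping the
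quantifier-free formulas and replacing each quantified formula by its instances
$F_i[\bar x_i\backslash\bar t\,]$, $\bar t\in H_i$. If $S(H)$ is a
quasi-tautology, then $H$ is a \emph{Herbrand structure} of $S$.
\end{definition}

Free variables of $S$ and of its Herbrand structure are treated as constants. Let
$\bar\alpha=(\alpha_1,\ldots,\alpha_m)$ be new variables. For any expression $e$ we
abbreviate $e[\bar\alpha\backslash\bar t\,]$ to $e[\bar t\,]$.

\begin{definition}
Let $W$ be a finite non-empty set of $m$-vectors of ground terms. For a finite set
$U$ of terms, or of term vectors, with variables among $\bar\alpha$, put
\[
U\circ W=\{u[\bar w]\mid u\in U,\ \bar w\in W\}.
\]
If this set is $T$, the pair $U,W$, also written $U\circ W$, is a
\emph{decomposition of $T$} of size $|U|+|W|$. Likewise
$D=(U_1,\ldots,U_q)\circ W$ is a \emph{decomposition of $H$} if $U_i\circ W=H_i$
for all~$i$. Its size is $|D|=\sum_i|U_i|+|W|$.
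\end{definition}

The \emph{term set} of $H$ is $\{f_i(\bar t\,)\mid 1\le i\le q,\ \bar t\in H_i\}$,
where the $f_i$ are new function symbols.

\begin{example}\label{ex:run}
For $r\ge2$ and distinct constants $c_{ij}$, $1\le i,j\le r$, let
\[
S:\quad \forall x\,(Q\land P(x))\seq Q\land\bigwedge\nolimits_{i,j}P(c_{ij}).
\]
The set $H_1$ of all $r^2$ constants and $H_2=\emptyset$ form a Herbrand
structure. It has a decomposition of size $2r$, given by
$U_1=\{\alpha_1,\ldots,\alpha_r\}$, $U_2=\emptyset$ and the vectors
$\bar w_j=(c_{1j},\ldots,c_{rj})$ for $1\le j\le r$.
\end{example}

\section{Finding a Decomposition}\label{sec:dec}

\subsection{The $\Delta$-table}

The generalized $\Delta$-vector of~\cite{HLRTW} is the least general
generalization of Plotkin~\cite{Plotkin} and Reynolds~\cite{Reynolds}. Following
Huet~\cite{Huet}, we name each variable by the terms it stands for. For ground
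terms $t_1,\ldots,t_k$, $k\ge1$, put
\[
\delta(t_1,\ldots,t_k)=
f\bigl(\delta(t_1^1,\ldots,t_k^1),\ldots,\delta(t_1^l,\ldots,t_k^l)\bigr)
\]
if $t_j=f(t_j^1,\ldots,t_j^l)$ for all $j$, with one symbol $f$ of arity $l\ge0$.
Otherwise let $\delta(t_1,\ldots,t_k)$ be the variable $\beta_{(t_1,\ldots,t_k)}$.
Let $\sigma_j$ substitute $s_j$ for each variable $\beta_{(s_1,\ldots,s_k)}$.
Induction along the definition gives
\begin{equation}\label{eq:proj}
\delta(t_1,\ldots,t_k)\,\sigma_j=t_j.
\end{equation}
We call $\delta(t_1,\ldots,t_k)$ the \emph{pattern} of the list. The \emph{key} of
the list is $\{\bar\beta\sigma_1,\ldots,\bar\beta\sigma_k\}$, where $\bar\beta$
enumerates the variables of the pattern. Pattern and key are the output of
Algorithm~1 of~\cite{HLRTW}: its case of identical terms is covered by the
recursion, and its merging of variables by their names.

We compare keys \emph{up to renaming}. That is, keys that differ by a permutation
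of coordinates are identified, and the variables of the patterns are renamed
accordingly. Reordering a list only renames the $\beta$'s and permutes the
$\sigma_j$, so every finite non-empty set of ground terms has a well-defined key.

\begin{definition}
The \emph{$\Delta$-table} of $T$ stores each non-empty $T'\subseteq T$, together
with its pattern, under its key. \emph{Folding} the table returns
$\{u_1,\ldots,u_n\}\circ W$ whenever sets $T_1,\ldots,T_n$ with union $T$ are
stored under one key $W$ with patterns $u_1,\ldots,u_n$.
\end{definition}

Call $U\circ W$ \emph{homogeneous} if each $u\in U$ contains all of
$\alpha_1,\ldots,\alpha_m$.

\begin{theorem}\label{thm:table}
Let $T$ be a finite non-empty set of ground terms, and compare keys up to
renaming. Folding returns only decompositions of $T$. If $T$ has a homogeneous
decomposition of size $n$, folding returns a decomposition of size at most~$n$.
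\end{theorem}

\begin{proof}
By~\eqref{eq:proj}, a set $T'$ with pattern $u$ and key $W$ equals
$\{u\}\circ W$. Taking unions gives the first claim.

For the second, let $U\circ\{\bar w_1,\ldots,\bar w_k\}$ be a homogeneous
decomposition of $T$, with the $\bar w_j$ distinct. Put
$d_i=\delta(w_{1,i},\ldots,w_{k,i})$. Every term $u$ with variables among
$\bar\alpha$ satisfies
\begin{equation}\label{eq:hom}
\delta(u[\bar w_1],\ldots,u[\bar w_k])=u[d_1,\ldots,d_m].
\end{equation}
For $u=\alpha_i$ this is the definition of $d_i$, and for $u=f(u_1,\ldots,u_l)$ it
follows by induction from the first clause for $\delta$.

Now let $u\in U$. As $u$ contains every $\alpha_i$, the terms
$u[\bar w_1],\ldots,u[\bar w_k]$ list a subset $T_u$ of $T$ without repetition.
By~\eqref{eq:hom}, the variables of its pattern are exactly those of
$d_1,\ldots,d_m$, whatever $u$ is. So all the $T_u$ have the same key, which has at
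most $k$ elements. Their union is $T$, and folding them gives a decomposition of
size at most $|U|+k$. \qed
\end{proof}

Homogeneity is not required in~\cite{HLRTW}, as Example~3 there shows. It cannot
be dropped from Theorem~\ref{thm:table}.

\begin{example}
The term set $T$ of Example~\ref{ex:run} consists of the $r^2$ terms
$f_1(c_{ij})$. A subset with at least two elements has a pattern $f_1(\beta)$, and
its key is the set of its constants. It is therefore alone under its key. The
singletons all have the key whose only element is the empty vector. Hence folding
uses either $T$ itself or all singletons, and returns size $r^2+1$ in both cases.
But $\{f_1(\alpha_1),\ldots,f_1(\alpha_r)\}\circ\{\bar w_1,\ldots,\bar w_r\}$
decomposes $T$ and has size $2r<r^2+1$. No key here has more than one coordinate,
so the convention on renaming plays no part.
\end{example}

\subsection{Smallest decompositions}

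The table was meant to deliver a decomposition of least size. Since size does not
count variables, such a decomposition can be written down directly.

\begin{theorem}\label{thm:min}
With no bound on the number of variables, the least size of a decomposition of a
Herbrand structure $H$ is
\[
\mu(H)=\min_{k\ge1}\Bigl(k+\sum\nolimits_i\bigl\lceil |H_i|/k\bigr\rceil\Bigr).
\]
For a finite set $T$ of ground terms it is $\min_{k\ge1}(k+\lceil|T|/k\rceil)$.
\end{theorem}

\begin{proof}
If $|W|=k$, then $|H_i|\le k|U_i|$, which gives the lower bound. Conversely, given
$k$, write the elements of $H_i$ into an array with $\lceil|H_i|/k\rceil$ rows and
$k$ columns, repeating elements to fill it. Label each row by a vector of new
variables as long as its entries, and let $U_i$ be the set of these labels. Stack
the $q$ arrays. Let $\bar\alpha$ be the concatenation of all labels, and let $W$
be the set of columns, each concatenated in the same order. Then $U_i\circ W=H_i$
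and $|W|\le k$. For $T$, use a single array. \qed
\end{proof}

\section{Constructing the Cut}\label{sec:cut}

Fix a $\Sigma_1$-sequent $S$, a Herbrand structure $H$ of $S$, and an arbitrary
decomposition $D=(U_1,\ldots,U_q)\circ W$ of $H$. Let $\bar w_1,\ldots,\bar w_k$
be the elements of~$W$. By adding an unused variable if necessary, we may assume
$m\ge1$. Write $S$ as $\Phi\seq\Psi$, and $S(U_1,\ldots,U_q)$ as
$\Gamma\seq\Delta$.

\begin{definition}
For a quantifier-free formula $A$ with variables among $\bar\alpha$, let
\[
E_A:\quad A\impl\bigwedge\nolimits_{j=1}^kA[\bar w_j].
\]
If $E_A,\Gamma\seq\Delta$ is a quasi-tautology, then $A$ is a \emph{solution}, and
this sequent is an \emph{extended Herbrand sequent} of size $|D|$. The
\emph{canonical formula} is $C=\bigwedge\Gamma\land\neg\bigvee\Delta$.
\end{definition}

These are the notions of~\cite[Definitions~7--9]{HLRTW}, where the sequent with a
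predicate variable in place of $A$ is called schematic. Parts (a) and (b) below
are Theorems~3 and~6 of that paper, the latter with an explicit cut formula.

\begin{theorem}[cut-introduction]\label{thm:main}
Let $D$ be a decomposition of a Herbrand structure of a $\Sigma_1$-sequent $S$.
\begin{enumerate}
\item[(a)] The canonical formula is a solution.
\item[(b)] For every solution $A$ there is an \LKeq-proof $\varphi$ of $S$ with
$|\varphi|_q=|D|$ and exactly one quantified cut. The formula of this cut is
$\forall\bar x\,\neg E_A[\bar x]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) An interpretation falsifying $E_C,\Gamma\seq\Delta$ satisfies $C$ and $E_C$,
hence every $C[\bar w_j]$. So it falsifies all the sequents
$\Gamma[\bar w_j]\seq\Delta[\bar w_j]$, and therefore their union. Since
$U_i\circ W=H_i$, this union is the quasi-tautology $S(H)$, a contradiction.

(b) Put $E=E_A$ and $K=\bigwedge_jA[\bar w_j]$. By hypothesis
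$E,\Gamma\seq\Delta$ has a quantifier-free proof $\psi$. No $\alpha_i$ occurs in
$K$, so $\neg E[\bar w_j]$ is propositionally equivalent to
$A[\bar w_j]\land\neg K$. The conjunction of these $k$ formulas is equivalent to
$K\land\neg K$. Hence $\neg E[\bar w_1],\ldots,\neg E[\bar w_k]\seq$ has a
propositional proof~$\chi$. Omitting structural inferences, let $\varphi$ be
\[
\infer[\mathrm{cut}]{\Phi\seq\Psi}{
  \infer[\neg_{\mathrm r},\ \forall_{\mathrm r}^*]
        {\Phi\seq\Psi,\ \forall\bar x\,\neg E[\bar x]}{
    \infer[\forall_{\mathrm l}^*,\ \exists_{\mathrm r}^*]{E,\Phi\seq\Psi}{
      \deduce{E,\Gamma\seq\Delta}{(\psi)}}}
  &
  \infer[\forall_{\mathrm l}^*]{\forall\bar x\,\neg E[\bar x]\seq}{
    \deduce{\neg E[\bar w_1],\ldots,\neg E[\bar w_k]\seq}{(\chi)}}
}
\]
The step below $\psi$ introduces one block for each element of each $U_i$ and
contracts the copies. Quantified formulas with $U_i=\emptyset$ enter by weakening.
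The step below $\chi$ introduces $k$ blocks and contracts. Neither step has an
eigenvariable condition. That of $\forall_{\mathrm r}^*$ holds because no
$\alpha_i$ occurs in $\Phi$, $\Psi$ or the cut formula. Thus $\varphi$ is a proof
of $S$, and $|\varphi|_q=\sum_i|U_i|+k=|D|$. \qed
\end{proof}

\begin{example}
In Example~\ref{ex:run}, the formula $A=P(\alpha_1)\land\cdots\land P(\alpha_r)$ is
a solution: $\Gamma$ gives $Q$ and $A$, and $E_A$ then gives all $P(c_{ij})$. The
instances $A[\bar w_j]$ alone do not give~$Q$. So the obvious proof with a cut on
$\forall\bar x\,A[\bar x]$ has to instantiate the antecedent of $S$ once more on
the right of the cut. Theorem~\ref{thm:main} cuts on a formula equivalent to
\[
\forall x_1\cdots\forall x_r\,\Bigl(P(x_1)\land\cdots\land P(x_r)\land
\neg\bigwedge\nolimits_{i,j}P(c_{ij})\Bigr)
\]
and attains quantifier complexity $2r$.
\end{example}

\begin{remark}
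The same figure handles several cuts. Suppose that $E_1,\ldots,E_n,\Gamma\seq\Delta$
is a quasi-tautology, where $E_i$ is
$A_i\impl\bigwedge_{j=1}^{k_i}A_i[\bar\alpha_i\backslash\bar w_{ij}]$ and no
variable of $\bar\alpha_i$ occurs in $S$, in the $\bar w_{ij}$, or in
$E_{i+1},\ldots,E_n$. Introduce the quantifiers of $S$, and then remove
$E_1,\ldots,E_n$ in this order, each by one cut as above. Removing $E_i$ costs
$k_i$ block introductions, and the assumption on $\bar\alpha_i$ ensures the
eigenvariable condition. This proves the direction of~\cite[Theorem~2]{HLRW} for
which interpolation was used.
\end{remark}

\section{Conclusion}

An extended Herbrand sequent already contains a suitable cut formula, namely the
universal closure of the negation of its extra assumption. With this choice the
cut-introduction theorem needs only one proof figure and the completeness of the
quantifier-free calculus. Together with Theorem~\ref{thm:min}, it gives every
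$\Sigma_1$-sequent with a Herbrand structure $H$ a proof with one quantified cut
and quantifier complexity $\mu(H)$.

These results concern the measure of~\cite{HLRTW}, which charges neither for the
length of a quantifier block nor for the size of a formula. Our cut formula
contains $k+1$ copies of $A$, and an interpolant may give a smaller one. Likewise,
Theorem~\ref{thm:min} does not address the search for decompositions with few
variables.

\end{document}
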